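\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\bm{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Le}{L_{\mathrm{e}}}
\DeclareMathOperator{\diag}{diag}

\title{\bf Limits of edge ranking in the clustering of networked passive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree network of identical passive subsystems can be reduced by ranking its edges and contracting them one at a time. This paper determines how close the best ranking can come to the best clustering into connected groups. Errors are relative $\mathcal{H}_\infty$ errors, in the worst case over all passive subsystems. For bidirectional trees with collocated inputs and outputs, there is a single ranking that, for every $k$, attains the error $3\sqrt{\eps}$ with $4k$ clusters whenever the error $\eps$ is attainable with $k$ clusters. The square root is optimal: no guarantee of order $o(\sqrt{\eps})$ holds, even for undirected trees with one input, and even if $4k$ is replaced by an arbitrary function of $k$. If the factor $4$ is lowered below $2$, or if collocation is dropped, there is no size-independent guarantee that vanishes with $\eps$. Without additional clusters, the best ranking loses a factor $2^{\Theta(n)}$ in the worst case over undirected collocated trees with at most $n$ vertices.
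\end{abstract}

\section{Introduction}
Thermal models of buildings, RC circuits and radial distribution grids consist of many similar components that exchange a flow along the edges of a sparse graph, often a tree. General reduction methods such as balanced truncation \cite{moore} approximate these systems well but discard the graph. Clustering keeps it: groups of vertices are merged, and the result is again a network.

Besselink, Sandberg and Johansson \cite{bsj14} proposed such a method for trees of identical passive subsystems. Two diagonal generalized Gramians assign a score to each edge, and edges are contracted in order of increasing score. One ranking of the edges therefore yields reduced models of all sizes. The journal version \cite{bsj16} adds an a priori $\mathcal{H}_\infty$ error bound, which is a sum over the contracted edges. Error bounds for other choices of clusters are given in \cite{ishizaki,jongsma}, and stepwise merging is also used in \cite{cks} and, recently, in \cite{lz}, where the result is compared with the optimum a posteriori. These bounds certify a given model. They do not say in advance how it compares with the best clustering, whose determination is described as open in \cite{cst}. To the author's knowledge, neither a guarantee of this kind nor a limit on such guarantees has been published for edge rankings.

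The present paper asks what the method of \cite{bsj14} can achieve when its scores are chosen in the best possible way. For bidirectional trees with collocated inputs and outputs, every ranking arises from some admissible pair of Gramians, so the question covers all procedures that contract one edge after another. The answer is a square-root law. Let $\eps_k^\star$ be the smallest relative error attainable with $k$ connected clusters. Some ranking attains $3\sqrt{\eps_k^\star}$ with $4k$ clusters, simultaneously for all $k$ (Theorem~\ref{thm_upper}). The main result is that no guarantee of order $o(\sqrt{\eps_k^\star})$ is possible, whatever function of $k$ is allowed as the number of clusters (Theorem~\ref{thm_lower}). In the worst case, ranking the edges thus costs half of the attainable digits.

Two ingredients are used. First, the error on the positive real axis decreases when a clustering is refined, and passing from there to the imaginary axis costs at most a square root. Estimates of this type are classical in analytic continuation, see \cite{gh,trefethen}, and the factor $4$ comes from the doubling argument for incremental $k$-medians in \cite{ckny}. The second ingredient, which is the new one, is a network in which this loss is unavoidable. It contains two edges whose errors behave like $\cos^2(\xi\ln s)$ and $\sin^2(\xi\ln s)$. Each is large on the imaginary axis, but their sum is not. Accurate models of limited size must contract both edges, whereas good coarse models must retain one of them. This contrasts with metric clustering objectives such as $k$-median and $k$-center, for which nested solutions cost only a constant factor \cite{ar,ckny}.

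It is further shown that no size-independent guarantee that vanishes with $\eps_k^\star$ survives if collocation is dropped or if the factor $4$ is lowered below $2$ (Theorem~\ref{thm_hyp}). Without additional clusters, the worst-case loss for undirected collocated trees with at most $n$ vertices is a factor $2^{\Theta(n)}$ (Theorems~\ref{thm_explicit} and~\ref{thm_exp}). All results concern connected clusters and the projection of \cite{bsj14}. Re-optimized edge weights, as in \cite{cyrs}, are not considered.

Section~\ref{sec_problem} defines rankings and their guarantees. The upper bounds are proven in Section~\ref{sec_upper} and the lower bounds in Section~\ref{sec_lower}. Section~\ref{sec_examples} contains two examples and Section~\ref{sec_conclusions} concludes.

\textit{Notation.} The imaginary unit is $\jj$, the vector of all ones is $\ones$, and $\|\cdot\|$ is the spectral norm. For a matrix function $D$, the suprema of $\|D(s)\|$ over the closed right half-plane and over $[0,\infty)$ are $\|D\|_\infty$ and $\|D\|_+$, respectively. Complex powers take their principal value.

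\section{Problem setting}\label{sec_problem}
As in \cite{bsj14}, $n$ copies of a minimal passive subsystem $(A,B,C)$ are coupled through a graph Laplacian $L$, giving
\begin{align}
\dot{x} = (I\otimes A - L\otimes BC)x + (G\otimes B)u, \qquad y = (H\otimes C)x.
\label{eqn_sys}
\end{align}
Throughout, the graph is a tree with edge set $\Ecal$ and oriented incidence matrix $E$, and neighbours influence each other in both directions. Equivalently,
\begin{align*}
L = M^{-1}EWE^{\T},
\end{align*}
where $M=\diag\{m_i\}\succ0$ contains the \emph{masses} of the vertices and $W=\diag\{w_e\}\succ0$ the \emph{weights} of the edges. The network is \emph{undirected} if $M=I$.

A clustering is described by the set $K\subseteq\Ecal$ of \emph{retained} edges. All other edges are contracted, which leaves $|K|+1$ connected clusters. Let the columns of $V$ be the indicator vectors of the clusters and let $\Xcal_K$ be their span. The reduced network has the form (\ref{eqn_sys}) with
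\begin{align}
\hat{L} = (V^{\T}MV)^{-1}V^{\T}MLV, \qquad \hat{G} = (V^{\T}MV)^{-1}V^{\T}MG, \qquad \hat{H} = HV.
\label{eqn_red}
\end{align}
The one-step projection of \cite{bsj14} averages two neighbours in proportion to their masses, so its repeated application gives exactly (\ref{eqn_red}).

The residue of $\hat{H}(sI+\hat{L})^{-1}\hat{G}$ at $s=0$ is $H\ones\ones^{\T}MG/(\ones^{\T}M\ones)$, independently of $K$. Let $T_K(s)$ be what remains after this pole is subtracted, and assume that $T:=T_{\Ecal}$ is not zero. The error of $K$ and the optimal error with at most $k$ clusters are
\begin{align}
\eps(K) = \frac{\|T-T_K\|_\infty}{\|T\|_\infty}, \qquad \eps_k^\star = \min_{|K|\leq k-1}\eps(K).
\label{eqn_err}
\end{align}

\begin{remark}
The numerator in (\ref{eqn_err}) is the largest $\mathcal{H}_\infty$ error over all passive subsystems. Indeed, let $D=T-T_K$ and $\Theta(s)=C(sI-A)^{-1}B$. Diagonalizing $L$ and $\hat{L}$ shows that the error of (\ref{eqn_red}) is the function $\zeta\mapsto D(1/\zeta)$ evaluated at the matrix $\Theta(s)$. For $\operatorname{Re}s>0$ this matrix has a positive semidefinite Hermitian part, so von Neumann's inequality for matrix-valued functions \cite{paulsen} bounds the error by $\|D\|_\infty$. Single integrators give equality. The worst case is a natural criterion, since the scores of \cite{bsj14} do not depend on the subsystem.
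\end{remark}

Except in the first item of Theorem~\ref{thm_hyp}, the following is assumed.
\begin{assumption}\label{ass_coll}
Inputs and outputs are collocated, i.e., $H=G^{\T}M$.
\end{assumption}
A collocated network in which $G$ has one column is called a \emph{single-port} network.

\begin{definition}
A \emph{ranking} is an ordering of $\Ecal$. For $1\leq k\leq n$, its model with $k$ clusters retains the set $K_k$ of the first $k-1$ edges.
\end{definition}
Any procedure that contracts edges one by one defines a ranking, also if it recomputes its scores after every step. In \cite{bsj14}, the edges are ranked by decreasing $\pi_e^{\mathrm{c}}\pi_e^{\mathrm{o}}$, where $\Pi^{\mathrm{c}}=\diag\{\pi_e^{\mathrm{c}}\}\succeq0$ and $\Pi^{\mathrm{o}}=\diag\{\pi_e^{\mathrm{o}}\}\succeq0$ satisfy
\begin{align}
\Le\Pi^{\mathrm{c}} + \Pi^{\mathrm{c}}\Le^{\T} \succeq E^{\T}GG^{\T}E, \qquad
\Le^{\T}\Pi^{\mathrm{o}} + \Pi^{\mathrm{o}}\Le \succeq WE^{\T}M^{-1}H^{\T}HM^{-1}EW.
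\label{eqn_lmi}
\end{align}
Here, $\Le=NW$ is the edge Laplacian and $N=E^{\T}M^{-1}E\succ0$.

\begin{lemma}\label{lem_all}
Under Assumption~\ref{ass_coll}, every ranking is induced by some solution of (\ref{eqn_lmi}).
\end{lemma}
\begin{proof}
With $X=W\Pi^{\mathrm{c}}$ and $X=W^{-1}\Pi^{\mathrm{o}}$, respectively, both inequalities become
\begin{align}
NX+XN\succeq E^{\T}GG^{\T}E.
\label{eqn_X}
\end{align}
Choose a diagonal $X_0$ whose entries decrease strictly along the ranking, so close to $I$ that $NX_0+X_0N\succ0$. A large multiple $X$ of $X_0$ satisfies (\ref{eqn_X}), and using it for both Gramians gives $\Pi^{\mathrm{c}}\Pi^{\mathrm{o}}=X^2$.
\end{proof}

Rankings are compared with the optimum in the following sense, which allows for both additional clusters and a loss of accuracy.
\begin{definition}
Let $\kappa$ map positive integers to positive integers and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. A ranking \emph{meets the guarantee} $(\kappa,\Phi)$ if, for every $k$, there is an $i\leq\kappa(k)$ with $\eps(K_i)\leq\Phi(\eps_k^\star)$.
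\end{definition}

\section{Refinement and the square-root guarantee}\label{sec_upper}

\subsection{Errors on the real and imaginary axes}
Adding a multiple of $M\ones$ to a column of $H^{\T}=MG$ only changes the pole at the origin. It can therefore be assumed that $H\ones=0$. Then $H^{\T}=Ef$ for a unique matrix $f$. Up to its sign, the row $f_e$ is the sum of the rows of $H^{\T}$ on one side of the edge $e$. Put $\Gamma=N^{-1}$ and
\begin{align*}
Q_t(v) = v^{\T}(EWE^{\T}+tM)v,
\end{align*}
and let a subscript $K$ on $f$, $W$ or $\Gamma$ select the rows, or the principal submatrix, indexed by $K$.

Let $\Scal$ be the class of finite sums $F(s)=\sum_i\frac{\lambda_i}{s+\lambda_i}P_i$ with $\lambda_i>0$ and real $P_i\succeq0$. The Cauchy--Schwarz inequality gives
\begin{align}\textstyle
\big\|\sum_ic_iP_i\big\| \leq \max_i|c_i|\,\|F(0)\|
\label{eqn_cs}
\end{align}
for all complex $c_i$. In particular, $\|F\|_\infty=\|F(0)\|$.

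\begin{lemma}\label{lem_real}
Under Assumption~\ref{ass_coll}, $T_K\in\Scal$ and
\begin{align}
T_K(s) = f_K^{\T}(W_K+s\Gamma_K)^{-1}f_K, \qquad T_K(0)=\sum_{e\in K}\frac{f_e^{\T}f_e}{w_e}.
\label{eqn_edge}
\end{align}
Let $t>0$, let $z$ be a real vector, $b=H^{\T}z$ and $x=(EWE^{\T}+tM)^{-1}b$. Then
\begin{align}
z^{\T}T_K(t)z &= \max_{v\in\Xcal_K}\big(2b^{\T}v-Q_t(v)\big), \label{eqn_max}\\
z^{\T}\big(T(t)-T_K(t)\big)z &= \min_{v\in\Xcal_K}Q_t(x-v). \label{eqn_min}
\end{align}
Consequently, $K\subseteq K'$ implies $\|T-T_{K'}\|_+\leq\|T-T_K\|_+$.
\end{lemma}
\begin{proof}
By (\ref{eqn_red}), $T_K(t)=HV\big(V^{\T}(EWE^{\T}+tM)V\big)^{-1}V^{\T}H^{\T}$. This gives (\ref{eqn_max}), and completing the square gives (\ref{eqn_min}). As $v$ ranges over $\Xcal_K$, the vector $\eta=E^{\T}v$ ranges over all vectors supported on $K$. For given $\eta$ one has $b^{\T}v=z^{\T}f^{\T}\eta$, and the least value of $v^{\T}Mv$ is $\eta^{\T}\Gamma\eta$. Maximizing over $\eta$ proves (\ref{eqn_edge}) for $s>0$, hence as an identity of rational functions. Simultaneous diagonalization of $W_K$ and $\Gamma_K$ shows that $T_K\in\Scal$. The last claim follows from (\ref{eqn_min}) and $\Xcal_K\subseteq\Xcal_{K'}$.
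\end{proof}

Refinement thus never increases the error on the real axis. The next lemma transfers this to the imaginary axis. Its first inequality is of three-lines type and its second is the Bernstein--Walsh argument \cite{walsh}. A proof is included to obtain explicit constants.

\begin{lemma}\label{lem_sqrt}
Let $F_1,F_2\in\Scal$ satisfy $\|F_1(0)\|,\|F_2(0)\|\leq\tau$, and let $D=F_1-F_2$ have at most $d$ distinct poles. Then
\begin{align*}
\|D\|_\infty\leq3\sqrt{\tau\|D\|_+}, \qquad \|D\|_\infty\leq(1+\sqrt2)^d\|D\|_+.
\end{align*}
\end{lemma}
\begin{proof}
It suffices to bound $D(\jj\omega)$ for $\omega>0$ and $D\neq0$. Write $D=\sum_i\pm\frac{\lambda_i}{s+\lambda_i}P_i$. Let $\xi\geq0$ and $\alpha=-\frac12+\jj\xi$. For $\zeta\notin(-\infty,0]$, Euler's integral reads
\begin{align*}
\zeta^\alpha=\frac{\cosh\pi\xi}{\pi}\int_0^\infty\frac{t^\alpha}{t+\zeta}\,dt.
\end{align*}
Take $\zeta=-\jj\omega$, subtract the same identity for $\lambda_i$, multiply by $\pm\lambda_iP_i/(\lambda_i-\zeta)$ and sum over $i$. The result is
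\begin{align*}
\zeta^\alpha D(\jj\omega) = \sum_i\pm\frac{\lambda_i^{1+\alpha}}{\lambda_i+\jj\omega}P_i + \frac{\cosh\pi\xi}{\pi}\int_0^\infty\frac{t^\alpha D(t)}{t-\jj\omega}\,dt.
\end{align*}
Here $|\zeta^\alpha|=\omega^{-1/2}e^{\pi\xi/2}$. By (\ref{eqn_cs}), the sum has norm at most $2\tau/\sqrt{2\omega}$. Since $|t-\jj\omega|\geq\max\{t,\omega\}$, the integral has norm at most $4\omega^{-1/2}\|D\|_+$. Hence
\begin{align*}
\|D(\jj\omega)\|\leq\sqrt2\,\tau e^{-\pi\xi/2}+\tfrac4\pi\|D\|_+e^{\pi\xi/2}.
\end{align*}
As $0\preceq F_1(t),F_2(t)\preceq\tau I$, one has $\|D\|_+\leq\tau$, so $e^{\pi\xi}=\tau/\|D\|_+$ is an admissible choice. The first inequality follows from $\sqrt2+4/\pi<3$.

For the second, multiply $D(-\zeta^2)$ by one factor $(\zeta-\sqrt{\lambda})/(\zeta+\sqrt{\lambda})$ for each pole $-\lambda$ of $D$. The product is bounded and analytic for $\operatorname{Re}\zeta\geq0$. Its norm is at most $\|D\|_+$ on the imaginary axis, and therefore on the whole half-plane. At $\zeta=\sqrt\omega e^{-\jj\pi/4}$, where $-\zeta^2=\jj\omega$, each factor has modulus at least $\tan(\pi/8)=1/(1+\sqrt2)$.
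\end{proof}

\subsection{Two rankings with guarantees}
On a tree, the common refinement of two clusterings retains the union of their edge sets, so its size is at most the sum of their sizes. This allows the doubling argument of \cite{ckny} to be used.

\begin{theorem}\label{thm_upper}
Every tree network (\ref{eqn_sys}) satisfying Assumption~\ref{ass_coll} has a ranking such that
\begin{align*}
\eps(K_i)\leq3\sqrt{\eps_k^\star}\qquad\text{for all $k$ and all $i$ with }\min\{4k,n\}\leq i\leq n.
\end{align*}
\end{theorem}
\begin{proof}
For $l\geq0$, let $S_l$ be a minimizer in (\ref{eqn_err}) for $2^l$ clusters. List the edges of $S_0$, then the new edges of $S_1$, and so on, and put any remaining edges last. Given $k$, let $l$ be minimal with $2^l\geq k$. Then $|S_0\cup\dots\cup S_l|<2^{l+1}<4k$, so $K_i\supseteq S_l$. With $\tau=\|T\|_\infty$, Lemma~\ref{lem_real} gives $\|T-T_{K_i}\|_+\leq\|T-T_{S_l}\|_+\leq\tau\eps_k^\star$. Now apply Lemma~\ref{lem_sqrt}.
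\end{proof}

This ranking is built from optimal clusterings and is not claimed to be efficiently computable. The next one needs only the $n-1$ one-step reductions and no additional clusters, but its guarantee depends on $n$.

\begin{theorem}\label{thm_explicit}
Consider an undirected tree network satisfying Assumption~\ref{ass_coll}, and rank its edges by decreasing $\sigma_e=\|T-T_{\Ecal\setminus\{e\}}\|_+$. Then, for all $k\leq n$,
\begin{align*}
\eps(K_k)\leq\min\Big\{3\sqrt{n^3\eps_k^\star},\; n^36^n\eps_k^\star\Big\}.
\end{align*}
\end{theorem}
\begin{proof}
Fix $t>0$ and a unit vector $z$ in (\ref{eqn_min}), and let $\Delta=E^{\T}x$. If $e$ is contracted, the entries of $x-v$ at its endpoints differ by $\Delta_e$. Thus $\sigma_e\geq(w_e+t/2)\Delta_e^2$.

For any $K$, choose $\tilde{x}$ with differences $\Delta_e$ on the edges $e\notin K$ and zero differences on $K$. Shift it so that its largest and smallest entries are opposite. Then $x-\tilde{x}\in\Xcal_K$ and $|\tilde{x}_i|\leq\frac12\sum_{e\notin K}|\Delta_e|$, so
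\begin{align*}
Q_t(\tilde{x})\leq\sum_{e\notin K}\big(w_e+tn^2/4\big)\Delta_e^2\leq n^2\sum_{e\notin K}\sigma_e.
\end{align*}
By (\ref{eqn_min}), $\|T-T_K\|_+\leq n^2\sum_{e\notin K}\sigma_e$.

Let $k<n$ and $\tau=\|T\|_\infty$. An optimal set for $k$ clusters misses one of the first $k$ edges of the ranking. By Lemma~\ref{lem_real}, this edge has score at most $\tau\eps_k^\star$, and the same then holds for every edge outside $K_k$. Hence $\|T-T_{K_k}\|_+\leq n^3\tau\eps_k^\star$. Both bounds follow from Lemma~\ref{lem_sqrt}, with $d=2n$ and $(1+\sqrt2)^2<6$.
\end{proof}

\section{Limits of edge ranking}\label{sec_lower}

\subsection{Prototypes}
The lower bounds are easier to construct in a larger class of models, which can be imitated by undirected networks.

\begin{definition}
A \emph{prototype} is a weighted tree with a ground vertex $o$, and with a mass $m_i>0$ and an input coefficient $b_i\in\R$ at every other vertex. At most one edge at $o$ is declared \emph{locked}. The other edges form the set $\Fcal$ of \emph{free} edges. For any edge set $K$, the rational function $T_K$ is defined by the right-hand side of (\ref{eqn_max}), with the additional constraint $v_o=0$.
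\end{definition}
As before, $T$ is obtained by retaining all edges, including the locked one, and $\eps(K)$ is given by (\ref{eqn_err}). The proof of Lemma~\ref{lem_real} again shows that $T_K\in\Scal$, that (\ref{eqn_min}) holds with $x$ the maximizer for $T$, and that
\begin{align}
T(0)=\sum_e f_e^2/w_e,\qquad T(0)-T_K(0)=\sum_{e\notin K}f_e^2/w_e.
\label{eqn_dc}
\end{align}
Here $f_e$ is the sum of the $b_i$ over the vertices that $e$ separates from $o$.

\begin{lemma}\label{lem_realize}
Let a prototype and an integer $q$ be given. There are undirected single-port tree networks, indexed by $\nu=1,2,\ldots$, whose edge sets contain $\Fcal$ and whose functions $T^\nu$, $T^\nu_K$ satisfy, as $\nu\to\infty$,
\begin{align*}
\|T^\nu-T\|_\infty\to0,\qquad\max_{|K|\leq q}\|T_K^\nu-T_{K\cap\Fcal}\|_\infty\to0.
\end{align*}
Their trees and weights do not depend on $b$, and their input vectors are linear in $b$.
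\end{lemma}
\begin{proof}
If there is a locked edge $\{o,h\}$, of weight $w$, replace it by a path of $\nu$ edges of weight $\nu w$. Attach $\lceil m_i\nu^2\rceil$ new leaves to each old vertex $i\neq o$ and $\nu^3$ new leaves to $o$, all by edges of weight one. Give every vertex the mass $\theta=\nu^{-2}$. Put $b_o=-\sum_{i\neq o}b_i$ and give the new vertices no input. Dividing all weights by $\theta$ and $b$ by $\sqrt\theta$ yields a network with $M=I$ and the same transfer functions, so it suffices to study the network with masses $\theta$.

Consider sets $K^\nu$ that either consist of all edges, or satisfy $|K^\nu|\leq q$ and have a fixed intersection with $\Fcal$. Since $\Fcal$ has finitely many subsets, it is enough to prove convergence along every such sequence. Fix $t>0$ and maximize in (\ref{eqn_max}) over the new vertices first. This leaves a quadratic form in the old vertices.

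A new leaf at $i$ contributes $t\theta v_i^2$ to this form if it is contracted, and $t\theta v_i^2/(1+t\theta)$ otherwise. The total mass term of $i$ therefore has a coefficient that tends to $tm_i$ for $i\neq o$, and to infinity for $i=o$. Suppose that $l$ edges of the path are retained. If $l\geq1$, the path contributes $(\nu w/l)(v_h-v_o)^2$ plus a remainder between $0$ and $(t/\nu)\max\{v_h^2,v_o^2\}$. The upper estimate follows by interpolating between $v_o$ and $v_h$ in $l$ equal steps. If $l=0$, the path forces $v_h=v_o$ and only such a remainder is left.

The maximizers are bounded, and the diverging coefficients act as penalties. In the limit they impose $v_o=0$ and, if $l\leq q$, also $v_h=v_o$. If $l=\nu$, the locked edge is recovered. This proves the claimed convergence at each $t>0$. At $t=0$ it follows from (\ref{eqn_edge}), because $f_e=0$ on the new leaves and $l$ path edges contribute the fraction $l/\nu$ of the term of the locked edge.

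All these functions are nonnegative and nonincreasing on $[0,\infty)$, and the limits are continuous and vanish at infinity. The convergence is therefore uniform on $[0,\infty)$, and Lemma~\ref{lem_sqrt} completes the proof.
\end{proof}

A locked edge thus stands for a long path, of which a model of limited size can retain only a negligible part.

\subsection{Two errors that cancel}
\begin{lemma}\label{lem_pair}
For every sufficiently small $\gamma>0$, there are an integer $d\leq1/(4\gamma^2)$, numbers $\lambda_1,\ldots,\lambda_d>0$ and complex numbers $c_i=c_{1i}+\jj c_{2i}$ with $\sum_i|c_i|\leq1$ such that the real rational functions
\begin{align*}
\phi_r(s)=\sum_{i=1}^d\frac{c_{ri}\lambda_i}{s+\lambda_i},\qquad r=1,2,
\end{align*}
satisfy $\|\phi_1^2+\phi_2^2\|_\infty\leq\gamma^4/2$ and $|\phi_2(\jj)|\geq\gamma/8$.
\end{lemma}
\begin{proof}
Define $\xi>0$ by $\gamma=e^{-\pi\xi/2}$, and let
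\begin{align*}
\Psi_\pm(s)=\gamma^2s^{\mp\jj\xi}\frac{\sqrt{s}}{(1+\sqrt{s})^2}.
\end{align*}
One has $|s^{\mp\jj\xi}|=e^{\pm\xi\arg s}$ and $|1+\sqrt{s}|^2\geq1+|s|$. Thus $|\Psi_+(s)|\leq\sqrt{|s|}/(1+|s|)$ on the plane cut along $(-\infty,0]$, including both sides of the cut. Cauchy's formula on a keyhole contour gives
\begin{align*}
\Psi_+(s)=\int_{\R}\chi_s(\eta)\,\beta(\eta)\,d\eta,\qquad\chi_s(\eta)=\frac{e^\eta}{s+e^\eta},\qquad|\beta(\eta)|\leq\frac1{2\pi\cosh(\eta/2)},
\end{align*}
where $2\pi\jj\beta(\eta)$ is the jump of $\Psi_+$ across the cut at $-e^\eta$. In particular, $\int|\beta|\leq1$.

For $\operatorname{Re}s\geq0$ one has $|\chi_s-\frac12|\leq\frac12$, so $|\chi_s|\leq1$ and $|\chi_s''|=|\chi_s(1-\chi_s)(1-2\chi_s)|\leq1$. Restrict the integral to $|\eta|\leq8\ln(1/\gamma)$, which changes it by $O(\gamma^4)$. Then replace $\chi_s$ by its piecewise linear interpolant on a grid $\eta_1,\ldots,\eta_d$ of mesh at most $\gamma^{7/4}$, which changes it by $O(\gamma^{7/2})$. This requires $d=O(\gamma^{-7/4}\ln(1/\gamma))=o(\gamma^{-2})$ points. The result is $\sum_ic_i\chi_s(\eta_i)$, where $c_i$ is the integral of $\beta$ against the $i$-th hat function, so that $\sum_i|c_i|\leq1$. Put $\lambda_i=e^{\eta_i}$. Since $\Psi_-(s)=\overline{\Psi_+(\bar{s})}$,
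\begin{align*}
\|\phi_1\pm\jj\phi_2-\Psi_\pm\|_\infty=O(\gamma^{7/2}).
\end{align*}

On the right half-plane, $|\Psi_\pm|\leq\gamma/2$ and $|\Psi_+\Psi_-|\leq\gamma^4/4$. Multiplying the two approximations gives $\|\phi_1^2+\phi_2^2\|_\infty\leq\gamma^4/4+O(\gamma^{9/2})$. Subtracting them gives
\begin{align*}
2|\phi_2(\jj)|\geq|\Psi_+(\jj)|-|\Psi_-(\jj)|-O(\gamma^{7/2})=\frac{\gamma-\gamma^3}{2+\sqrt2}-O(\gamma^{7/2}).
\end{align*}
Both claims follow for small $\gamma$.
\end{proof}

\subsection{Optimality of the square root}
Fix $0<\delta\leq1/12$, a positive integer $p$, and the data of Lemma~\ref{lem_pair} for some $\gamma\leq1/10$. Put $\mu_i=|c_i|+1/d$, so that $\sum_i\mu_i\leq2$. For a large parameter $m$, consider the following prototype.
\begin{enumerate}
\item A vertex $a$ with mass $m$ and input $b_a=1-\delta\phi_1(0)$ is joined to $o$ by an edge $e_0$ of weight one.
\item Two \emph{hubs} $h_1,h_2$ have mass $\delta$ and no input. An edge $g$ joins $h_1$ to $a$, and the locked edge joins $h_2$ to $o$. Both edges have weight $\delta$.
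\item For each $r$ and $i$, two \emph{driven leaves} are joined to $h_r$ by edges of weight $\delta\mu_i$. They have mass $\delta\mu_i/\lambda_i$ and inputs $\delta(c_{ri}/2\pm\mu_i)$.
\item Finally, $p$ \emph{ballast leaves} with mass $m$ and no input are joined to $h_1$ by edges of weight $1/m$.
\end{enumerate}
A model must separate $a$ from the ballast, and a small model can only do so by retaining $g$. A larger model can retain all ballast edges instead. It then profits from contracting $g$, whose error cancels that of the locked edge.

To make this precise, note that eliminating a leaf with weight $w$, mass $\mu$ and input $b$ from the network equations has three effects. It adds $b^2/(w+s\mu)$ to the transfer function and $bw/(w+s\mu)$ to the input of its neighbour, and it loads that neighbour by $ws\mu/(w+s\mu)$. After the driven leaves are eliminated, $h_r$ has input $\delta\phi_r$ and load $\delta Y$, including its own mass, where
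\begin{align*}
Y(s)=s+2\sum_i\frac{\mu_is}{s+\lambda_i}.
\end{align*}
The driven leaves at $h_r$ add a term $\Lambda_r\in\Scal$ to the transfer function, with $\Lambda_r(0)=\delta\sum_i(c_{ri}^2/2+2\mu_i^2)/\mu_i$. Since $\phi_r(0)^2\leq\gamma^4/2$, one has on the closed right half-plane
\begin{align}
|\phi_r|\leq1,\quad|\phi_r(0)|\leq10^{-2},\quad\Lambda_r(0)\leq5\delta,\quad\operatorname{Re}Y\geq0,\quad Y(0)=0,\quad|Y(s)-s|\leq4.
\label{eqn_props}
\end{align}

The ground decouples the branch through $a$ from the branch through $h_2$, so their transfer functions add. Let $U$ be that of the first branch, $U_K$ that of its clustered version, and $U_{-g}$ the one in which only $g$ is contracted. Put
\begin{align*}
R_r=\frac{\delta\phi_r^2}{1+Y}.
\end{align*}
The second branch contributes $\Lambda_2+R_2$, and contracting the locked edge removes $R_2$. Thus
\begin{align}
T=U+\Lambda_2+R_2,\qquad T_{\Fcal}=U+\Lambda_2,\qquad T_{\Fcal\setminus\{g\}}=U_{-g}+\Lambda_2.
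\label{eqn_split}
\end{align}
The next lemma uses the hub data only through (\ref{eqn_props}).

\begin{lemma}\label{lem_branch}
As $m\to\infty$, $\|U-U_{-g}-R_1\|_\infty\to0$. Moreover, for all large $m$:
\begin{enumerate}
\item $\|U-U_{\{e_0,g\}}\|_+\leq10\delta$;
\item if $K$ misses a ballast edge, then $\|U-U_K\|_+\geq\delta/10$;
\item if $K$ misses both $g$ and a ballast edge, then $\|U-U_K\|_+\geq1/10$.
\end{enumerate}
\end{lemma}
\begin{proof}
Eliminating the ballast replaces $Y$ at $h_1$ by a function $Y_m$ with $\operatorname{Re}Y_m\geq0$ and $|Y_m-Y|\leq p/(\delta m)$. Eliminating $h_1$, or merging it with $a$, then gives
\begin{align*}
U=\Lambda_1+\frac{\delta\phi_1^2}{1+Y_m}+\Omega\Big(\frac1{1+Y_m}\Big),\qquad U_{-g}=\Lambda_1+\Omega(1),\qquad\Omega(\alpha)=\frac{(b_a+\delta\alpha\phi_1)^2}{1+sm+\delta\alpha Y_m}.
\end{align*}
For both choices of $\alpha$, the difference $\Omega(\alpha)-1/(1+sm)$ tends to zero uniformly on the closed right half-plane. Indeed, the numerator of $\Omega(\alpha)$ is bounded, and its denominator has real part at least one and modulus at least $m|s|-O(1)$. For $|s|\geq m^{-1/2}$, both terms therefore tend to zero. For $|s|\leq m^{-1/2}$, one has $Y_m\to0$ and $b_a+\delta\alpha\phi_1\to1$ uniformly. Since also $\delta\phi_1^2/(1+Y_m)\to R_1$ uniformly, the first claim follows.

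For $t\geq0$, these formulas give $U(t)\leq1/(1+tm)+6\delta+o(1)$. Testing (\ref{eqn_max}) with vectors supported on $a$ gives
\begin{align*}
U_{\{e_0,g\}}(t)\geq\frac{b_a^2}{1+\delta+tm}\geq\frac1{1+tm}-3\delta,
\end{align*}
which proves item 1.

For the other items, take $t=1/m$ and $\alpha=1/(1+Y_m)$. The vector $x$ in (\ref{eqn_min}) satisfies
\begin{align*}
x_a=\frac{b_a+\delta\alpha\phi_1}{2+\delta\alpha Y_m}\to\frac12,\qquad x_{h_1}=\frac{x_a+\phi_1}{1+Y_m}\to\frac12+\phi_1(0),\qquad x_l=\frac{x_{h_1}}{1+m}\to0,
\end{align*}
where $l$ is any ballast leaf. For large $m$, both $x_a-x_l$ and $x_{h_1}-x_l$ exceed $0.45$. Let the edge to $l$ be contracted, and let $\tilde{x}=x-v$ with $v\in\Xcal_K$. Then $\tilde{x}_{h_1}-\tilde{x}_l\geq0.45$, and the Cauchy--Schwarz inequality gives
\begin{align*}
Q_t(\tilde{x})\geq\tilde{x}_a^2+\tilde{x}_l^2+\delta(\tilde{x}_{h_1}-\tilde{x}_a)^2\geq\frac{0.45^2}{2+1/\delta}\geq\frac\delta{10}.
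\end{align*}
If $g$ is contracted as well, then $\tilde{x}_a-\tilde{x}_l\geq0.45$ and $Q_t(\tilde{x})\geq0.45^2/2\geq1/10$.
\end{proof}

\begin{theorem}\label{thm_lower}
Let $\kappa$ be arbitrary, let $0<\delta\leq1/12$, and let $\gamma>0$ be sufficiently small. There are an undirected single-port tree network and an integer $k$ such that
\begin{align*}
\eps_3^\star\leq13\sqrt\delta,\qquad\eps_k^\star\leq\delta\gamma^4,
\end{align*}
while every ranking has at least one of the following properties:
\begin{enumerate}
\item[(a)] $\eps(K_i)\geq1/25$ for all $i\leq\kappa(3)$;
\item[(b)] $\eps(K_i)\geq\delta\gamma^2/800$ for all $i\leq\kappa(k)$.
\end{enumerate}
Consequently, if $\liminf_{\eps\downarrow0}\Phi(\eps)/\sqrt\eps=0$, then for every $\kappa$ there is such a network on which no ranking meets the guarantee $(\kappa,\Phi)$.
\end{theorem}
\begin{proof}
Take the prototype above with $p=\kappa(3)$ and $m$ large. Since $f_{e_0}=1$, (\ref{eqn_dc}) and (\ref{eqn_props}) give $1\leq\|T\|_\infty\leq1+12\delta\leq2$. On the real axis, the errors of both branches are nonnegative, and that of the second is at most $\Lambda_2(0)+R_2(0)\leq6\delta$. Four estimates follow for sets $K\subseteq\Fcal$.

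First, $\|T-T_{\{e_0,g\}}\|_+\leq16\delta$ by Lemma~\ref{lem_branch}, so $\eps(\{e_0,g\})\leq12\sqrt\delta$ by Lemma~\ref{lem_sqrt}.

Second, by (\ref{eqn_split}) and Lemma~\ref{lem_branch}, the error $T-T_{\Fcal\setminus\{g\}}$ tends to $R_1+R_2=\delta(\phi_1^2+\phi_2^2)/(1+Y)$. Lemma~\ref{lem_pair} thus gives $\eps(\Fcal\setminus\{g\})<\delta\gamma^4$ for large $m$.

Third, if $g\notin K$ and $|K|<p$, then $K$ misses a ballast edge, and $\eps(K)\geq1/20$ by Lemma~\ref{lem_branch}.

Fourth, if $g\in K$, then $\eps(K)\geq\delta\gamma^2/768$. For $K=\Fcal$ the error is $R_2$, and $|1+Y(\jj)|\leq6$ gives $|R_2(\jj)|\geq\delta\gamma^2/384$. Any other $K$ misses $e_0$, the edge of a driven leaf, or a ballast edge. In the first two cases, (\ref{eqn_dc}) shows that the error at $s=0$ is at least $1$ or $\delta\mu_i/4\geq\delta/(4d)\geq\delta\gamma^2$, respectively. In the last case it is at least $\delta/10$ in norm, by Lemma~\ref{lem_branch}.

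Now put $k=|\Fcal|$ and apply Lemma~\ref{lem_realize} with $q=\max\{p,k,\kappa(k)\}$. For large $\nu$, the resulting network satisfies the bounds on $\eps_3^\star$ and $\eps_k^\star$, and all its edge sets with $|K|\leq q$ satisfy
\begin{align*}
g\notin K,\ |K|<p\ \Longrightarrow\ \eps(K)\geq\frac1{25},\qquad\qquad g\in K\ \Longrightarrow\ \eps(K)\geq\frac{\delta\gamma^2}{800}.
\end{align*}
Consider any ranking. If $g\notin K_p$, the first implication gives (a). If $g\in K_p$, every $K_i$ either contains $g$ or has fewer than $p$ edges, and the two implications give (b).

For the last statement, note that $\Phi(\eps)\to0$ as $\eps\downarrow0$ by monotonicity. Choose $\delta$ with $\Phi(13\sqrt\delta)<1/25$. Then choose a small $\eps=\delta\gamma^4$ with $\Phi(\eps)<\sqrt{\delta\eps}/800=\delta\gamma^2/800$. Each of (a) and (b) violates the guarantee.
\end{proof}

\begin{remark}
For $\delta=1/12$ and any small $\eps$, the proof exhibits a clustering with error at most $\eps$ whose error exceeds $\sqrt\eps/3000$ after the single edge $g$ is \emph{restored}. Consider an a priori bound that is valid for all $K$ and is a sum of fixed nonnegative terms over the contracted edges. Such a bound cannot increase when an edge is restored, so it certifies at best $\sqrt\eps/3000$ for this clustering.
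\end{remark}

\subsection{Collocation and the number of clusters}
Both collocation and the additional clusters are needed in Theorem~\ref{thm_upper}.

\begin{theorem}\label{thm_hyp}
Let $\Phi(\eps)\to0$ as $\eps\downarrow0$.
\begin{enumerate}
\item For every $\kappa$, there is an undirected tree network with one input and one output, not collocated, on which no ranking meets $(\kappa,\Phi)$.
\item If $\limsup_{k\to\infty}\kappa(k)/k<2$, there is an undirected single-port tree network on which no ranking meets $(\kappa,\Phi)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first item, remove the driven leaves from the previous prototype and give each hub the input $\delta/100$. Then $\phi_r=10^{-2}$, $\Lambda_r=0$ and $Y=s$, so (\ref{eqn_props}) and Lemma~\ref{lem_branch} remain valid, again with $b_a=1-\delta\phi_1(0)$. Now $R_1=R_2=10^{-4}\delta/(1+s)$. Take as output vector the input vector with its sign reversed at $h_2$. Then $T=U-R_1$ and $T_K=U_K$ for $K\subseteq\Fcal$. Also $T(0)=1$ and $\|T\|_\infty\leq2$.

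Lemmas~\ref{lem_sqrt} and~\ref{lem_branch} give $\eps(\{e_0,g\})\leq12\sqrt\delta$, and $\eps(\Fcal\setminus\{g\})\to0$ as $m\to\infty$. If $g\notin K$ and $|K|<p$, then $\|T-T_K\|_\infty\geq1/10-10^{-4}\delta$. If $g\in K$, then either $K=\Fcal$ and the error is $-R_1$, or $K$ misses $e_0$ or a ballast edge and the error has norm at least $\delta/10-10^{-4}\delta$. In both cases $\eps(K)\geq10^{-4}\delta/2$.

Lemma~\ref{lem_realize} extends to different input and output vectors by polarization, i.e., by applying it to their sum and their difference. The proof of Theorem~\ref{thm_lower} therefore yields the alternatives (a) and (b), with $10^{-5}\delta$ in (b), while $\eps_3^\star\leq13\sqrt\delta$ and $\eps_k^\star$ is arbitrarily small. Choosing first $\delta$ and then $m$ and $\nu$ proves the first item.

For the second item, choose $\beta<2$ and $c$ such that $\kappa(2^i+2)\leq\beta2^i+c$ for all $i$, with $c\geq0$. Fix $d$ with $\beta d+c<2d-2$. Consider a prototype without locked edge, in which a vertex $a$ with unit mass and unit input is joined to $o$ by an edge $e_0$ of weight $\delta_0=1$. Let $a$ be the root of a complete binary tree of depth $d$, with no further inputs. The $2^i$ edges of level $i$ have weight $\delta_i$, where $\delta_0>\delta_1>\dots>\delta_d$ are chosen successively such that
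\begin{align}
\Phi\big(4\sqrt{2^i\delta_i}\big)<\frac{\delta_{i-1}}{10(i+1)}.
\label{eqn_deltas}
\end{align}
The leaves have unit mass and the other new vertices have mass $\delta_d$.

Here $T(0)=1$ and $T(t)\leq1/(1+t)$. Let $K$ consist of $e_0$ and the edges of level $i$. Testing (\ref{eqn_max}) with multiples of the indicator of the cluster of $a$ gives $T_K(t)\geq1/\big((1+t)(1+2^i\delta_i)\big)$. By Lemma~\ref{lem_sqrt}, this model with $2^i+2$ clusters has error at most $3\sqrt{2^i\delta_i}$.

Next take $t=1$ in (\ref{eqn_min}). For $\delta_d=0$ the form $Q_1$ is still positive definite, and $x$ equals $0$ at the leaves and $1/2$ at the other vertices of the binary tree. By continuity, $\delta_d$ can be taken so small that values of these two kinds differ by at least $1/3$. Suppose that some path from $a$ to a leaf $l$ has no retained edge of level $i$ or higher. Its vertex $h$ at depth $i-1$ then lies in the cluster of $l$, so $\tilde{x}=x-v$ satisfies $\tilde{x}_h-\tilde{x}_l\geq1/3$. This difference is the sum of $-\tilde{x}_l$ and of the increments of $\tilde{x}$ along the $i$ edges from $o$ to $h$. The square of each of these $i+1$ terms occurs in $Q_1(\tilde{x})$ with a coefficient of at least $\delta_{i-1}$. Hence $\eps(K)\geq\delta_{i-1}/(9(i+1))$.

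Apply Lemma~\ref{lem_realize} with $q$ and then $\nu$ large, and suppose that a ranking of the resulting network meets $(\kappa,\Phi)$. Let $S_i$ be the shortest initial segment of the ranking that contains an edge of level at least $i$ on every path from $a$ to a leaf of the binary tree. Then $S_1\subseteq\dots\subseteq S_d$, and (\ref{eqn_deltas}) forces $|S_i|\leq\kappa(2^i+2)$. Thus
\begin{align}
\sum_{i=1}^d2^{-i}|S_i|\leq\beta d+c.
\label{eqn_count}
\end{align}
For an edge $e\in S_d$ of the binary tree, let $\ell_e$ be its level and $i_e$ the first index with $e\in S_{i_e}$. Count only the edges with $i_e\leq\ell_e$. Along each path, their intervals $[i_e,\ell_e]$ cover $\{1,\ldots,d\}$. The edge $e$ lies on a fraction $2^{-\ell_e}$ of the paths, so the sum in (\ref{eqn_count}) is at least the average, over all paths, of
\begin{align*}
\sum_e2^{\ell_e}\sum_{i=i_e}^d2^{-i}=\sum_e\big(2^{\ell_e-i_e+1}-2^{\ell_e-d}\big)\geq2\sum_e(\ell_e-i_e+1)-2\geq2d-2,
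\end{align*}
where $e$ runs over the counted edges of the path. This contradicts the choice of $d$.
\end{proof}

\section{Illustrative examples}\label{sec_examples}

\subsection{An exponential loss}
The networks of Section~\ref{sec_lower} are large. The same cancellation also occurs in small trees, where it shows that the exponential factor in Theorem~\ref{thm_explicit} is unavoidable.

\begin{theorem}\label{thm_exp}
For every even $n\geq10$, there is an undirected single-port tree network with $n$ vertices such that every ranking satisfies $\eps(K_k)>2^{n/2-8}\eps(K)$ for some $k\in\{n-2,n-1\}$ and some $K$ with $|K|=|K_k|$.
\end{theorem}
\begin{proof}
Let $n=2d+4$. A central vertex is joined to two hubs by edges $e_1,e_2$ of weight $1/\rho$, and to one more vertex by an edge $g$ of weight $1/\rho^2$. Hub $r$ carries $d$ leaves, with distinct weights $\lambda_1,\ldots,\lambda_d$ and inputs $b_{r1},\ldots,b_{rd}$. There are no other inputs. Let $K^0$ be the set of these $2d$ leaf edges, and put
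\begin{align*}
\phi_r=\sum_i\frac{b_{ri}\lambda_i}{s+\lambda_i},\qquad Y=s+\sum_i\frac{s\lambda_i}{s+\lambda_i}.
\end{align*}
Let $x(s)\in\mathbb{C}^n$ be the response of the model $K^0$ with integrator subsystems. On its central cluster, $x$ equals $x_0=(\phi_1+\phi_2)/(2Y+2s)$. The flow through an edge is the sum of the entries of $b-sx$ on one side of it. It equals $J_r=\phi_r-Yx_0$ for $e_r$, and $sx_0=(J_1+J_2)/2$ for $g$, up to signs. Thus
\begin{align*}
J_1-J_2=\phi_1-\phi_2,\qquad J_1+J_2=\frac{\phi_1+\phi_2}{2+\sum_i\lambda_i/(s+\lambda_i)}.
\end{align*}
Define real polynomials $p_1,p_2$ by $p_1+\jj p_2=(s+\jj)^{d-2}$. By partial fractions, the inputs can be chosen such that
\begin{align*}
\phi_1-\phi_2=\frac{(s+1)(p_1-p_2)}{\prod_i(s+\lambda_i)},\qquad\phi_1+\phi_2=\frac{(2s+2+d)(p_1+p_2)}{\prod_i(s+\lambda_i)}.
\end{align*}
As all $\lambda_i$ tend to one, $J_r$ tends to $p_r/(s+1)^{d-1}$ uniformly on the closed right half-plane. In the limit, $J_1^2+J_2^2=(s^2+1)^{d-2}/(s+1)^{2d-2}$ has norm one, whereas $|J_r(\jj)|^2=2^{d-5}$. Fix distinct $\lambda_i$ for which
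\begin{align}
\min_r\|J_r^2\|_\infty>2^{d-6}\|J_1^2+J_2^2\|_\infty.
\label{eqn_gap}
\end{align}
After a small perturbation of the leaf inputs, (\ref{eqn_gap}) still holds and no leaf input equals the mean of $b$. Then $f_e\neq0$ for all $e\in K^0$. By (\ref{eqn_edge}), any model that contracts such an edge has an error bounded below independently of $\rho$.

For $S\subseteq\{e_1,e_2,g\}$, block elimination in (\ref{eqn_edge}) gives
\begin{align*}
T_{K^0\cup S}-T_{K^0}=J_S^{\T}(W_S+\Xi_S)^{-1}J_S.
\end{align*}
Here $J_S$ is the part of $f-s\Gamma E^{\T}x$ indexed by $S$. It consists of the flows above, because $E(f-s\Gamma E^{\T}x)=b-sx$. The matrix $\Xi_S(s)$ is the Schur complement of the $K^0$ block in $\diag\{W_{K^0},0\}+s\Gamma_{K^0\cup S}$. It is independent of $\rho$, and on the closed right half-plane it is continuous with positive semidefinite Hermitian part. Hence $(I+W_S^{-1/2}\Xi_SW_S^{-1/2})^{-1}$ has norm at most one, and it tends to $I$ locally uniformly as $\rho\to0$. Since $J_S$ vanishes at infinity, it follows that
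\begin{align*}
T_{K^0\cup S}=T_{K^0}+\rho\sum_{r:\,e_r\in S}J_r^2+o(\rho)
\end{align*}
in the norm $\|\cdot\|_\infty$.

Let $\rho$ be small. Contracting only $g$ causes an error $o(\rho)$, and contracting any other single edge causes an error of order at least $\rho$. A ranking that does not contract $g$ first therefore satisfies the claim for $k=n-1$. If it contracts $g$ first, its second contraction results in an error of at least $\rho\min_r\|J_r^2\|_\infty-o(\rho)$. Contracting $e_1$ and $e_2$ instead gives $\rho\|J_1^2+J_2^2\|_\infty+o(\rho)$. The claim for $k=n-2$ follows from (\ref{eqn_gap}) and $d-6=n/2-8$.
\end{proof}

\subsection{Ranking by the a priori bound}
For undirected trees, the error bound of \cite{bsj16}, as stated in \cite[Theorem~4]{cst}, is
\begin{align}
2\sum_{e\notin K}(\Le^{-1})_{ee}\sqrt{\pi_e^{\mathrm{c}}\pi_e^{\mathrm{o}}}.
\label{eqn_bound}
\end{align}
It is natural to rank the edges by their terms in (\ref{eqn_bound}), since this minimizes the sum for every size. Given any $\kappa$, and any $\Phi$ with $\Phi(\eps)\to0$ as $\eps\downarrow0$, this rule violates $(\kappa,\Phi)$ on the following network, whichever solution of (\ref{eqn_lmi}) is used. The guarantee of Theorem~\ref{thm_upper} is thus not obtained in this way.

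Join two vertices by an edge $e_0$ of weight one, and let $G=H^{\T}$ equal $1$ and $-1$ at these vertices and zero elsewhere. Attach to each of them $q$ leaves of weight one and $p=\kappa(2)$ leaves of weight $w$. By symmetry,
\begin{align*}
T(t)=\frac2{2+Y(t)},\qquad T_{\{e_0\}}(t)=\frac2{2+(q+p+1)t},\qquad\frac{qt}{1+t}\leq Y(t)\leq(q+p+1)t,
\end{align*}
where $Y$ is the load at either vertex. As $q\to\infty$, the ratio of the two bounds on $Y$ tends to one for $0<t\leq q^{-1/2}$, and both bounds diverge for $t\geq q^{-1/2}$. By Lemma~\ref{lem_sqrt}, $\eps_2^\star\to0$ uniformly in $w$. Fix $q$ such that $\Phi(\eps_2^\star)<1$ for all $w$.

Any diagonal solution $X$ of (\ref{eqn_X}) has $X_{e_0}>0$. Every other edge $e$ is adjacent to $e_0$, and the corresponding principal minor of $NX+XN\succeq0$ gives $16X_eX_{e_0}\geq(X_e+X_{e_0})^2$. Hence $X_e\geq X_{e_0}/14$, and therefore $\sqrt{\pi_e^{\mathrm{c}}\pi_e^{\mathrm{o}}}\geq\sqrt{\pi_{e_0}^{\mathrm{c}}\pi_{e_0}^{\mathrm{o}}}/14$. Moreover, $(\Le^{-1})_{ee}=\Gamma_{ee}/w_e$, with $\Gamma$ independent of $w$. For small $w$, all $2p$ edges of weight $w$ are thus ranked before $e_0$. Since $f$ is supported on $e_0$, (\ref{eqn_edge}) gives $T_{K_i}=0$ and $\eps(K_i)=1$ for all $i\leq\kappa(2)$.

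\section{Conclusions}\label{sec_conclusions}
For collocated bidirectional trees of passive subsystems, the best size-independent guarantee for a ranking of the edges is of the order of the square root of the optimal clustering error. It is attained with four times the number of clusters, and neither better scores nor a larger allowance of clusters improve its order. A stronger guarantee requires giving up the nested sequence of contractions or changing the projection.

These are worst-case statements: the networks in Theorems~\ref{thm_lower} and~\ref{thm_exp} have distributed inputs and widely varying weights. The smallest admissible factor in the number of clusters is only located between $2$ and $4$, and the base of the exponential loss between $\sqrt2$ and $6$. The efficient computation of a ranking as in Theorem~\ref{thm_upper} is also left open.

\end{document}
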